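\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\whm}{\widehat m}
\newcommand{\cM}{\widehat{\mathcal M}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F_\gamma^\rho}
\newcommand{\bo}{\bar\omega}
\newcommand{\pen}{\widehat{\operatorname{pen}}}
\newcommand{\tr}{\operatorname{tr}}
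\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}

\title{\bf Adaptive estimation in circular functional linear models: the critical number of moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the slope function in a functional linear model with a periodic, second order stationary regressor. Comte and Johannes obtained adaptive minimax rates in weighted $L^2$-norms when the response and the standardized Fourier coefficients of the regressor have $28$ bounded moments. We determine how many moments the regressor needs. If the slope has smoothness $p$, the eigenvalues decay like $j^{-2a}$ and the coefficients have $q>2$ bounded moments, then the minimax risk for the $s$-th derivative has the order
\[
(\sigma^2/n)^{2(p-s)/(2p+2a+1)}+n^{-2(p-s)(1-2/q)},
\]
uniformly in the noise variance $0\le\sigma^2\le n$. For fixed $\sigma>0$, the classical rate therefore holds if and only if $q\ge 2+1/(p+a)$. One estimator attains this rate, with no logarithmic loss and with no knowledge of $p$, $a$, $\sigma$, $q$ or the moment bounds. The upper bound follows from an oracle inequality valid for arbitrary eigenvalues. The lower bound holds for a fixed and known law of the regressor.
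\end{abstract}

\noindent\emph{Keywords:} Functional linear regression; heavy tails; model selection; oracle inequality; derivatives estimation; minimax theory.\\
\emph{AMS subject classifications:} Primary 62G05; secondary 62J05, 62G08, 62R10.

\section{Introduction}
The functional linear model is the basic tool for relating a scalar response $Y$ to a random curve $X$ (see \citet{RS05} for applications). It reads
\begin{equation}\label{model}
Y=\int_0^1\beta(t)X(t)\,dt+\sigma\epsilon,\qquad\sigma\ge0,
\end{equation}
where $X$ is a centered random element of $L^2[0,1]$ with $\E\|X\|^2<\infty$, and the error $\epsilon$ is centered, has variance one and is uncorrelated with $X$. We observe $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$ and wish to recover the slope $\beta\in L^2[0,1]$.

The model is called circular if $X$ is $1$-periodic and second order stationary. The trigonometric basis $(\phi_j)$ then diagonalizes the covariance operator, whose eigenvalues $\lambda_j$ are unknown. Writing $[f]_j:=\langle f,\phi_j\rangle$, we have $[\beta]_j=\E(Y[X]_j)/\lambda_j$, and the problem is ill-posed because $\lambda_j\to0$. We use the loss $\|f\|_\omega^2:=\sum_j\omega_j[f]_j^2$ with given positive weights $\omega$. It covers the estimation of $\beta$ and of its derivatives, as well as prediction \citep{CaJ10}.

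The known rates in this model come with moment conditions on the scores $\xi_j:=[X]_j/\sqrt{\lambda_j}$. \citet{J09} found the minimax rate over ellipsoids assuming $16$ moments, with a dimension parameter that depends on the unknown regularity. \citet[Theorem 4.1]{CJ10} selected the dimension from the data. Their theorem requires $28$ moments of the scores and of $Y$, together with compatibility conditions between the eigenvalues and the weights. Their penalty contains $\Var(Y)$ and a bound on fourth moments. Their risk bound is proportional to a bound on $\Var(Y)$, so its rate does not improve as $\sigma\to0$.

Later work has mostly widened the model. \citet{CJ12} remove circularity, for dimensions up to $n^{1/4}$ and under Gaussian or moment assumptions. \citet{BR15} treat prediction in the circular model by penalized least squares, and \citet{S26} extends their approach to noisy discretized sub-Gaussian curves; see also \citet{YY26} for discretely observed curves. The non-circular results of \citet{HH07} and \citet{CY12} rest on fourth moment conditions. To our knowledge, it has not been determined which moments of the scores are necessary for the usual rates, nor what the rate becomes without them.

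This paper answers both questions. Consider Sobolev smoothness $p$, eigenvalues of order $j^{-2a}$, and weights $\omega_j=j^{2s}$ with $a+s\ge0$. If the scores have $q>2$ bounded moments, we show that the minimax risk has the order
\begin{equation}\label{rate}
\psi_n:=\Bigl(\frac{\sigma^2}{n}\Bigr)^{\frac{2(p-s)}{2p+2a+1}}+n^{-2(p-s)(1-2/q)},
\end{equation}
and that this order is attained adaptively. For fixed $\sigma>0$ the critical number of moments is thus
\[
q^*=2+\frac1{p+a}<4 .
\]
For instance, $q^*=5/2$ when $p=a=1$. The second term in \eqref{rate} has a simple cause. A linear combination of about $n^{1-2/q}$ scores can vanish on the whole sample, although every single score has a bounded $q$-th moment. This cannot happen when moments are bounded uniformly over all linear combinations, as in the bounds for Gram matrices of \citet{SV13}, \citet{KM15} and \citet{O16}. The effect also differs from the moment threshold of \citet{HW19}, which concerns the errors and the performance of least squares, not the minimax risk.

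Several of our tools are borrowed. The selection rule is that of \citet{GL11}, in the form used by \citet{CJ12}. A random collection of models and the logarithmic factor in the variance term appear in \citet{CJ10}. Medians of estimators computed on disjoint blocks go back to \citet{NY83}; see \citet{HS16} for least squares. Our penalty is a truncated relative of the variance estimator of \citet{W80}. Dimensions of order $n^{1-2/q}$, up to logarithms, occur in sufficient conditions for series regression \citep{H15}, and designs with rare spikes serve as counterexamples in \citet{LM17}.

Section \ref{sec:back} contains the assumptions and the lower bound. In Section \ref{sec:main} we define the estimator, state the oracle inequality and deduce \eqref{rate}. Section \ref{sec:compl} shows that the same estimator recovers the rate of \citet{CJ10} for arbitrary sequences, and that the threshold disappears under strict stationarity. The proofs are in the Appendix.

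\section{Background to the methodology}\label{sec:back}
\subsection{Notations and basic assumptions}
\paragraph{Circular functional linear model.}
Let $\phi_1\equiv1$, $\phi_{2k}(t)=\sqrt2\cos(2\pi kt)$ and $\phi_{2k+1}(t)=\sqrt2\sin(2\pi kt)$. The eigenvalues are assumed to be strictly positive. They satisfy $\lambda_{2k}=\lambda_{2k+1}$ and $\sum_j\lambda_j=\E\|X\|^2$, and they need not be ordered. The scores $\xi_j$ are centered and orthonormal in $L^2(P)$. We put $\cS_m:=\operatorname{span}\{\phi_1,\dots,\phi_m\}$ and $\beta_m:=\sum_{j\le m}[\beta]_j\phi_j$, with $\beta_0:=0$. The Euclidean norm is written $|\cdot|$, and $\succeq$ is the order of symmetric matrices.

\paragraph{Moment assumptions.}
Let $\eta\ge1$. As in \citet{CJ10}, $\cX^q_\eta$ is the class of circular regressors such that $\sup_j\E|\xi_j|^q\le\eta$. Here $q>2$ is any real number, and we write
\[
\nu:=q/(q-2).
\]
Throughout the paper, $r\in(2,4]$ is a fixed number, which may be arbitrarily close to $2$.

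\begin{assumption}\label{ass:err}
The error satisfies $\E|\epsilon|^r\le\eta$ and $\sup_j\E(|\epsilon|^r\xi_j^2)\le\eta$.
\end{assumption}

This holds whenever $\E(|\epsilon|^r\mid X)\le\eta$, and in particular for independent errors with $\E|\epsilon|^r\le\eta$. We do not assume independence, nor that $\E(\epsilon\mid X)=0$.

\paragraph{Regularity conditions.}
For positive weights $\gamma$ and $\rho>0$, let $\cF:=\{f\in L^2[0,1]:\|f\|_\gamma^2\le\rho\}$. Some statements use the following condition of \citet{CJ10}.

\begin{assumption}\label{ass:reg}
We have $\omega_1=\gamma_1=1$, and the sequences $1/\gamma$ and $\omega/\gamma$ are non-increasing with limit zero.
\end{assumption}

The risk bounds are expressed through
\begin{equation}\label{def:delta}
\Delta_m:=\max_{j\le m}\frac{\omega_j}{\lambda_j},\qquad
L_m:=\frac{\log(\Delta_m\vee(m+2))}{\log(m+2)},\qquad
\delta_m:=m\Delta_mL_m,\qquad \bo_j:=\lambda_j\Delta_j .
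\end{equation}
The sequence $\delta$ is no larger than the one in Theorem 4.1 of \citet{CJ10}. We always have $\bo\ge\omega$, with equality if $\omega/\lambda$ is non-decreasing.

\subsection{A minimax lower bound}
In the next theorem the infimum is over all estimators, including those that know $\sigma$ and the law of $X$. This law does not depend on $n$.

\begin{theo}\label{th:low}
Let $q>2$, and let $\lambda$ be a positive summable sequence with $\lambda_{2k}=\lambda_{2k+1}$. There is a regressor $X\in\cX_2^q$ with eigenvalues $\lambda$ and the following properties. If $\epsilon$ is standard normal and independent of $X$, then for all $n,m\ge1$ and $\sigma\ge0$,
\begin{equation}\label{low1}
\inf_{\widetilde\beta}\sup_{\beta\in\cF}\E\|\widetilde\beta-\beta\|_\omega^2\ \ge\ \frac12\min\Bigl\{\frac{\sigma^2}{4n},\frac{\rho}{\sum_{j\le m}\gamma_j/\lambda_j}\Bigr\}\sum_{j\le m}\frac{\omega_j}{\lambda_j}.
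\end{equation}
Under Assumption \ref{ass:reg} we have in addition
\begin{equation}\label{low2}
\inf_{\widetilde\beta}\sup_{\beta\in\cF}\E\|\widetilde\beta-\beta\|_\omega^2\ \ge\ \frac\rho2\,\frac{\omega_{d_n}}{\gamma_{d_n}},\qquad d_n:=\lfloor8n^{1-2/q}\rfloor .
\end{equation}
\end{theo}

The bound \eqref{low1} is the usual one \citep{J09}, stated so as to track $\sigma$. The bound \eqref{low2} is the new obstruction, and it does not depend on the noise.

\subsection{Examples of rates}
We use the three configurations of \citet{CJ10}. In each of them $\omega_j=j^{2s}$. The symbol $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity. The \emph{classical rate} is the minimax rate known for fixed $\sigma>0$ under high moments.

\paragraph{Case [P-P].} Here $\gamma_j=j^{2p}$ with $p>\max(0,s)$, and $\lambda_j\asymp j^{-2a}$ with $a>1/2$. The classical rate is $n^{-2(p-s)/(2p+2a+1)}$. The bound \eqref{low2} is of larger order exactly when $1-2/q<1/(2p+2a+1)$, that is, when $q<q^*$.

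\paragraph{Case [E-P].} Here $\gamma_j=\exp(j^{2p}-1)$ with $p>0$, and $\lambda_j\asymp j^{-2a}$ with $a>1/2$. For $a+s\ge0$ the classical rate is $n^{-1}(\log n)^{(2a+2s+1)/(2p)}$.

\paragraph{Case [P-E].} Here $\gamma_j=j^{2p}$ with $p>\max(0,s)$, and $\lambda_j\asymp\exp(-j^{2a})$ with $a>0$. The classical rate is $(\log n)^{-(p-s)/a}$.

\section{A model selection approach: unknown moments and noise level}\label{sec:main}
The series estimator of \citet{CJ10} averages the products $Y[X]_j$. These may have infinite variance when $q<4$, and they fluctuate even when $\sigma=0$. We use least squares instead, in those dimensions for which the observed design is well conditioned.

\subsection{Definition of the estimator}
\paragraph{Pilot estimators of the eigenvalues.}
Let $n\ge2$ and $n_1:=\lfloor\sqrt{n/2}\rfloor$. Divide the first $n_1^2$ observations into $n_1$ groups of size $n_1$. For $j\le n$, let $\hl_j$ be the lower median of the group averages of $[X_i]_j^2$, replaced by $1$ if it vanishes. Define $\hD_k$ and $\widehat L_k$ by \eqref{def:delta}, with $\hl$ in place of $\lambda$. The remaining observations are indexed by $I:=\{n_1^2+1,\dots,n\}$, so that $|I|\ge n/2$.

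\paragraph{Admissible dimensions.}
For $1\le k\le n$ put
\[
t_k:=\Bigl\lceil\frac{320\,\widehat L_k}{r-2}\Bigr\rceil,\qquad N_k:=\lfloor|I|/t_k\rfloor,\qquad\vartheta_k:=(N_k/k)^{1/2}.
\]
We call $k$ \emph{feasible} if $N_k\ge k\log(k+2)$. In that case, take $t_k$ consecutive disjoint blocks $I_{k,l}\subset I$ of size $N_k$. The block $l$ is \emph{good} if
\begin{equation}\label{good}
\Bigl(\frac1{N_k}\sum_{i\in I_{k,l}}[X_i]_j[X_i]_{j'}\Bigr)_{j,j'\le k}\ \succeq\ \frac14\operatorname{diag}(\hl_1,\dots,\hl_k).
\end{equation}
Let $G_k$ be the set of good blocks. The collection of admissible dimensions is
\[
\cM:=\{0\}\cup\{k\text{ feasible}:|G_k|\ge t_k/2\}.
\]

\paragraph{Estimators and penalties.}
Let $k\in\cM\setminus\{0\}$. For $l\in G_k$, let $\hb_{k,l}$ minimize $\sum_{i\in I_{k,l}}(Y_i-\langle f,X_i\rangle)^2$ over $f\in\cS_k$. Around each $\hb_{k,l}$, consider the smallest closed $\|\cdot\|_\omega$-ball that contains $\hb_{k,l'}$ for more than half of the indices $l'\in G_k$. We define $\hb_k$ as the center whose ball has the least radius. Ties are always resolved in favor of the smallest index. The penalty is built from weighted residuals:
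\begin{gather*}
\hQ_{k,l}:=\frac1{N_k}\sum_{i\in I_{k,l}}\Bigl(1+\min\Bigl\{\vartheta_k,\ \frac1k\sum_{j\le k}\frac{[X_i]_j^2}{\hl_j}\Bigr\}\Bigr)\bigl(Y_i-\langle\hb_{k,l},X_i\rangle\bigr)^2,\\
\pen(k):=10^7\,\frac{k\hD_k}{t_kN_k}\sum_{l\in G_k}\hQ_{k,l}.
\end{gather*}
We also set $\hb_0:=0$ and $\pen(0):=0$.

\paragraph{Selection.}
Define
\begin{equation}\label{select}
\Psi_m:=\max_{k\in\cM,\,k\ge m}\bigl(\|\hb_k-\hb_m\|_\omega^2-\pen(k)\bigr)_+,\qquad
\whm:=\operatorname*{arg\,min}_{m\in\cM}\{\Psi_m+\pen(m)\}.
\end{equation}
The estimator $\hb$ is the projection of $\hb_{\whm}$, for the norm $\|\cdot\|_\omega$, onto the ball $\{f:\|f\|_\omega^2\le n\}$. It depends only on the data, on the loss $\omega$ and on the number $r$.

\subsection{An upper bound}
The influence of the moments of the regressor is measured by
\[
M_n:=\max\{m\ge1:L_m\,m^{\nu}\le n\},\qquad\max\emptyset:=0 .
\]
If $\Delta_m$ grows at most polynomially, then $M_n\asymp n^{1-2/q}$ for large $n$. Our main theorem puts no condition on the sequences $\lambda$ and $\omega$.

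\begin{theo}\label{th:main}
Let $X\in\cX_\eta^q$ for some $q>2$, and let Assumption \ref{ass:err} hold. There are constants $C,c>0$ and an integer $m_0$, depending only on $(q,r,\eta)$, such that for all $\sigma\ge0$, all $\beta\in L^2[0,1]$ and all $n\ge2\vee\|\beta\|_\omega^2$,
\begin{equation}\label{oracle}
\E\|\hb-\beta\|_\omega^2\le C\inf_{m\ge1}\Bigl\{\|\beta-\beta_m\|_{\bo}^2+\frac{\sigma^2\delta_m}{n}\Bigr\}+C\sum_{j\ge1}\bo_j[\beta]_j^2\,e^{-cM_n/j}+C\varrho_n,
\end{equation}
where $\varrho_n:=\sigma^2(1+\delta_{m_0})/n+e^{-c\sqrt n}$.
\end{theo}

\begin{rem}
The variance term in \eqref{oracle} involves $\sigma^2$ and not $\Var(Y)$. The second term is a smoothed approximation error at dimension $M_n$, and it is the counterpart of \eqref{low2}. The numerical constants, including $m_0$, are very large. They are chosen to keep the proofs short and are not meant for practical calibration.\hfill$\square$
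\end{rem}

\subsection{Convergence rate of the adaptive estimator}
Fix $\eta\ge3$ and a sequence of eigenvalues $\lambda$. Let $\mathcal P_q$ be the set of laws of $(X,\epsilon)$ in model \eqref{model} such that $X\in\cX_\eta^q$ has eigenvalues $\lambda$ and Assumption \ref{ass:err} holds. The maximal risk of an estimator is
\[
\mathcal R_{n,q}(\widetilde\beta):=\sup_{\mathcal P_q}\ \sup_{\beta\in\cF}\E\|\widetilde\beta-\beta\|_\omega^2 .
\]

\begin{coro}\label{cor:rates}
Let $q>2$.
\begin{itemize}
\item[(i)] In case {\bf[P-P]} with $a+s\ge0$, and with $\psi_n$ given by \eqref{rate},
\[
\inf_{\widetilde\beta}\mathcal R_{n,q}(\widetilde\beta)\asymp\mathcal R_{n,q}(\hb)\asymp\psi_n ,
\]
uniformly in $n\ge2\vee\rho$ and $0\le\sigma^2\le n$. For fixed $\sigma>0$, the classical rate is attainable if and only if $q\ge2+1/(p+a)$.
\item[(ii)] In case {\bf[E-P]} with $a+s\ge0$ and in case {\bf[P-E]}, for fixed $\sigma>0$, the classical rate is the minimax rate for every $q>2$, and $\hb$ attains it.
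\end{itemize}
\end{coro}

These are exactly the configurations for which \citet{CJ10} establish the optimality of their fully adaptive estimator.

\begin{rem}\label{rem:q2}
The value $q=2$, which imposes no restriction on the scores, cannot be allowed. Under Assumption \ref{ass:reg}, the construction behind Theorem \ref{th:low} then gives regressors with prescribed eigenvalues for which the minimax risk decreases more slowly than any given rate.\hfill$\square$
\end{rem}

\section{Irregular eigenvalues and strictly stationary regressors}\label{sec:compl}
If $\omega/\lambda$ is far from non-decreasing, then $\bo$ can be much larger than $\omega$. The next result shows that $\hb$ does not lose the rate of \citet{CJ10} in such cases.

\begin{prop}\label{pr:gen}
Let $\sigma>0$, $q\ge r+2$ and $X\in\cX^q_\eta$, and let Assumption \ref{ass:reg} hold. Suppose that $\beta\in\cF$ and $\E|Y/\sigma_Y|^q\le\eta$, where $\sigma_Y^2:=\Var(Y)$. Put $v^2:=\sigma^2+\rho\,\E\|X\|^2$. Then for all $n\ge2\vee\rho$,
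\begin{equation}\label{gen}
\E\|\hb-\beta\|_\omega^2\le C\inf_{m\ge1}\Bigl\{\rho\frac{\omega_m}{\gamma_m}+\frac{v^2\delta_m}n\Bigr\}+\frac Cn\bigl\{1+v^2(1+m_1\delta_{m_1})\bigr\}.
\end{equation}
Here $C$ depends only on $(q,r,\eta)$, and the integer $m_1$ only on $(q,r,\eta,v/\sigma)$.
\end{prop}

\begin{rem}
Choosing $m$ to balance the two terms gives the bound of Theorem 4.1 in \citet{CJ10}, with different constants and without their Assumption 4.1. With $r=\min(4,q-2)$, any $q>4$ can replace $28$.

No $q<4$ would do, for any estimator. Indeed, take case [P-P] with $s=0$ and $1/2<a<p+a<1/(q-2)$, and take the model of Theorem \ref{th:low}. By Minkowski's inequality, $\E|Y/\sigma_Y|^q$ is bounded over $\cF$. Yet the lower bound \eqref{low2} is of larger order than the right-hand side of \eqref{gen}.\hfill$\square$
\end{rem}

We call $X$ strictly stationary if its law is invariant under all shifts modulo one. This property removes the obstruction \eqref{low2}, and the estimator benefits from it automatically.

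\begin{prop}\label{pr:strict}
Under the assumptions of Theorem \ref{th:main}, let $X$ be strictly stationary. Then
\[
\E\|\hb-\beta\|_\omega^2\le C\inf_{m\ge1}\Bigl\{\|\beta-\beta_m\|_{\bo}^2+\frac{\sigma^2\delta_m}{n}+\|\beta\|_{\bo}^2\,m\,e^{-cn/(mL_m)}\Bigr\}+C\varrho_n .
\]
In particular, in case {\bf[P-P]} with $a+s\ge0$ and fixed $\sigma>0$, the estimator $\hb$ attains the classical rate for every $q>2$.
\end{prop}

\paragraph{Conclusion.}
Under second order stationarity, the moments of the scores enter the minimax rate. In the polynomial case, exactly $2+1/(p+a)$ moments are needed for the classical rate, and adaptation costs nothing on either side of this threshold. We have not determined the exact rate when $a+s<0$, nor whether a bound like \eqref{gen} holds for all sequences at $q=4$.

\appendix
\section{Appendix}
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $(q,r,\eta)$ and may change from line to line.

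\subsection{Proof of Theorem \ref{th:low}}
\paragraph{The regressor.}
Let $\xi_1$ be a symmetric random sign. For $d\in\{2,4,8,\dots\}$, put $J_d:=\{d,\dots,2d-1\}$ and $\pi_d:=d^{-\nu}\le1/d$. Let $e:=(1,\dots,1)^t\in\R^d$. Independently for different $d$, and independently of $\xi_1$, draw
\[
(\xi_j)_{j\in J_d}=\begin{cases}\bigl(\frac{1-1/d}{1-\pi_d}\bigr)^{1/2}S&\text{with probability }1-\pi_d,\\[1ex]
\pm(d\pi_d)^{-1/2}e&\text{with probability }\pi_d/2\text{ each},\end{cases}
\]
where $S$ is uniform on the vectors of $\{-1,1\}^d$ whose coordinates sum to zero.

Since $\E SS^t=\frac d{d-1}(\Id-ee^t/d)$, the first case contributes $\Id-ee^t/d$ to the covariance matrix. The second contributes $ee^t/d$. Hence the $\xi_j$ are centered and orthonormal. Moreover,
\[
\E|\xi_j|^q\le1+\pi_d^{1-q/2}d^{-q/2}=2,\qquad j\in J_d .
\]
The series $X:=\sum_j\sqrt{\lambda_j}\,\xi_j\phi_j$ converges in mean square, both in $L^2[0,1]$ and at each point. It is periodic, and
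\[
\operatorname{Cov}(X(t),X(t'))=\lambda_1+2\sum_{k\ge1}\lambda_{2k}\cos(2\pi k(t-t')).
\]
Thus $X\in\cX_2^q$, with eigenvalues $\lambda$.

\paragraph{Proof of \eqref{low2}.}
Let $d$ be the smallest element of $\{2,4,\dots\}$ with $\pi_d\le1/(2n)$. Then $(d/2)^\nu<2n$, so $2d\le d_n$. Define
\[
\beta^\pm:=\pm h\sum_{j\in J_d}\lambda_j^{-1/2}\phi_j,\qquad h^2:=\rho\Big/\sum_{j\in J_d}\frac{\gamma_j}{\lambda_j}.
\]
We have $\|\beta^\pm\|_\gamma^2=\rho$. As $\omega/\gamma$ is non-increasing, $\|\beta^\pm\|_\omega^2\ge\rho\,\omega_{2d}/\gamma_{2d}\ge\rho\,\omega_{d_n}/\gamma_{d_n}$.

Generate the samples for $\beta^+$ and $\beta^-$ from the same $(X_i,\epsilon_i)$. The variable $\langle\beta^\pm,X\rangle=\pm h\sum_{j\in J_d}\xi_j$ vanishes with probability $1-\pi_d$. So the two samples coincide with probability at least $1-n\pi_d\ge1/2$. On this event, the two losses of any estimator add up to at least $2\|\beta^+\|_\omega^2$. One of the two risks is therefore at least $\|\beta^+\|_\omega^2/2$, which proves \eqref{low2}.

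If no $q$-th moment is prescribed, the numbers $\pi_d\in(0,1/d]$ may decrease arbitrarily fast. The above $d$ then grows arbitrarily slowly with $n$. This proves Remark \ref{rem:q2}.

\paragraph{Proof of \eqref{low1}.}
We may assume $\sigma>0$, and we use Assouad's method. Let $h^2$ be the minimum in \eqref{low1}. The slopes $h\sum_{j\le m}z_j\lambda_j^{-1/2}\phi_j$, $z\in\{-1,1\}^m$, belong to $\cF$. If two sign vectors differ only in coordinate $j$, the Kullback--Leibler divergence between the laws of the samples is $2nh^2\E\xi_j^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The average of the two mean squared errors for $[\beta]_j$ is then at least $h^2/(2\lambda_j)$. Multiplying by $\omega_j$, averaging over $z$ and summing over $j$ gives \eqref{low1}.\hfill$\square$

\subsection{Proof of Theorem \ref{th:main}}
The proof uses Lemmas \ref{lem:adm} and \ref{lem:key}, which are stated and proved at the end of this subsection. Put $D_k:=\Delta_k\vee(k+2)$. For $1\le k\le m$ we have $D_k\le D_m$ and $\log(m+2)/\log(k+2)\le1+\log(m/k)$. Hence $L_k\le L_m(1+\log(m/k))$. Since $\nu>1$, it follows that
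\begin{equation}\label{seq}
\delta_k\le2(k/m)^{1/2}\delta_m\quad(1\le k\le m),\qquad\frac n{L_kk^\nu}\ge c\,\frac{M_n}k\quad(1\le k\le M_n).
\end{equation}
The sequences $kL_k$ and $\delta_k$ are increasing, because $k/\log(k+2)$ is.

\paragraph{The pilot sample.}
Let $\Omega:=\{\lambda_j/2\le\hl_j\le2\lambda_j\text{ for all }j\le n\}$ and $b:=\min(2,q/2)$. For independent centered variables and $1\le b\le2$, the inequality of \citet{BE65} states that $\E|\sum_iZ_i|^b\le2\sum_i\E|Z_i|^b$. So a group average of $\xi_j^2$ differs from $1$ by more than $1/2$ with probability at most $Cn_1^{1-b}$, which is at most $1/4$ for large $n$. Hoeffding's inequality then gives $P(\Omega^c)\le ne^{-n_1/8}$. The loss of $\hb$ never exceeds $4n$. After adjusting $C$, we obtain for all $n\ge2\vee\|\beta\|_\omega^2$
\begin{equation}\label{pilot}
\E\|\hb-\beta\|_\omega^2\one_{\Omega^c}\le Ce^{-c\sqrt n}.
\end{equation}

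\emph{From now on we condition on a pilot sample for which $\Omega$ holds.} Feasibility and the blocks are then deterministic. Writing $\widehat D_k:=\hD_k\vee(k+2)$, we have for $k\le n$
\begin{equation}\label{comp}
\frac{\hD_k}{\Delta_k},\ \frac{\widehat D_k}{D_k},\ \frac{\widehat L_k}{L_k}\in[1/2,2],\qquad160\le t_k\le CL_k,\qquad t_kN_k\ge n/4\ \text{ if $k$ is feasible}.
\end{equation}
The final projection does not increase the distance to $\beta$, so it suffices to study $\hb_{\whm}$. For a function $R$ of $(Y,X)$, we write $\|R\|_n^2:=|I|^{-1}\sum_{i\in I}R(Y_i,X_i)^2$.

\paragraph{The selection rule.}
Let $m\in\cM$ and put
\[
E_m:=\max_{k\in\cM,\,k\ge m}\bigl(2\|\hb_k-\beta\|_\omega^2-\pen(k)\bigr)_+ .
\]
The quantity $\|\hb_{\whm}-\hb_m\|_\omega^2$ is at most $\Psi_m+\pen(\whm)$ if $\whm\ge m$, and at most $\Psi_{\whm}+\pen(m)$ otherwise. By \eqref{select}, it is at most $2\{\Psi_m+\pen(m)\}$ in both cases. Furthermore, $2\|\hb_m-\beta\|_\omega^2\le\pen(m)+E_m$, and hence $\Psi_m\le\pen(m)+2E_m$. Therefore
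\begin{equation}\label{GL}
\|\hb_{\whm}-\beta\|_\omega^2\le9\{\pen(m)+E_m\}\qquad\text{for all }m\in\cM .
\end{equation}

\paragraph{The omitted coefficients.}
Put $B_m:=\|\beta-\beta_m\|_{\bo}^2$. We may assume $B_0<\infty$, since otherwise \eqref{oracle} is trivial. Let $R_m:=\langle\beta-\beta_m,X\rangle$. For $\ell\in\mathbb Z$, let $j_\ell:=\inf\{j:\Delta_j\ge2^\ell\}$, and define
\[
A_m:=\sum_{\ell:\,j_\ell<\infty}2^{\ell+1}\|R_{m\vee j_\ell}\|_n^2 .
\]
This is the empirical mean over $I$ of a non-negative function. Since $j_\ell<j$ implies $2^\ell\le\Delta_j$,
\begin{equation}\label{EA}
\E A_m=\sum_{j>m}\lambda_j[\beta]_j^2\sum_{\ell:\,j_\ell<j}2^{\ell+1}\le4B_m .
\end{equation}

We apply Lemma \ref{lem:key} with $U_k=\sigma\epsilon$. Its conditions hold with $\zeta=\eta$ and $\tau^2=\eta\sigma^2$, because H\"older's inequality for the probability measure $\xi_j^2\,dP$ gives $\E\epsilon^2\xi_j^2\le\eta^{2/r}$.

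Let $k\in\cM$ with $k\ge m\vee1$. Choose $\ell$ such that $2^\ell\le\Delta_k<2^{\ell+1}$, and take $f=\beta_{m\vee j_\ell}\in\cS_k$ in the lemma. Then $R=R_{m\vee j_\ell}$, so $\Delta_k\|R\|_n^2\le A_m$. Also $\|f-\beta\|_\omega^2\le B_m$. By \eqref{key1},
\[
2\|\hb_k-\beta\|_\omega^2-\pen(k)\le CA_m+4B_m+Z .
\]
This is also true for $k=m=0$. By \eqref{key2}, $\pen(m)\le T_m+CA_m$, where $T_0:=0$. Thus \eqref{GL} yields
\begin{equation}\label{path}
\|\hb_{\whm}-\beta\|_\omega^2\le C(T_m+A_m+B_m+Z)\qquad\text{for all }m\in\cM .
\end{equation}

\paragraph{Dimensions that are not admissible.}
Fix $m\ge1$. Near $M_n$, our bound on the probability that a dimension is not admissible is only a constant. We therefore compare with the whole sequence
\[
k_i:=\lfloor2^{-i}(m\wedge M_n)\rfloor,\qquad0\le i\le i_*,
\]
where $i_*$ is the first index with $k_{i_*}=0$. Applying \eqref{path} to the first $k_i$ that lies in $\cM$ gives
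\[
\|\hb_{\whm}-\beta\|_\omega^2\le C\Bigl\{Z+\sum_{i<i_*}T_{k_i}+A_{k_0}+B_{k_0}+\sum_{i<i_*}(A_{k_{i+1}}+B_{k_{i+1}})\one\{k_i\notin\cM\}\Bigr\}.
\]
We take expectations and use Lemmas \ref{lem:adm} and \ref{lem:key}, together with \eqref{seq} and \eqref{EA}. This gives
\begin{equation}\label{casc}
\E\|\hb_{\whm}-\beta\|_\omega^2\le C\Bigl\{\varrho_n+\frac{\sigma^2\delta_m}n+B_m+B_{M_n}+\sum_{i<i_*}B_{k_{i+1}}e^{-cM_n/k_i}\Bigr\}.
\end{equation}

In the last sum, the coefficient of $\bo_j[\beta]_j^2$ is the sum of $e^{-cM_n/k_i}$ over those $i<i_*$ with $k_{i+1}<j$. For such $i$ we have $k_i<2j$, and so $M_n/k_i\ge x:=\max\{1,M_n/(2j)\}$. Moreover, $M_n/k_i$ at least doubles from one index to the next. The coefficient is therefore at most
\[
\sum_{h\ge0}e^{-c2^hx}\le Ce^{-cx}\le Ce^{-cM_n/(2j)}.
\]
Finally, $B_{M_n}\le e^c\sum_j\bo_j[\beta]_j^2e^{-cM_n/j}$. Inserting these bounds in \eqref{casc}, integrating over the pilot sample and adding \eqref{pilot} proves the theorem.\hfill$\square$

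\paragraph{Technical assertions.}
We first recall the matrix Bernstein inequality with intrinsic dimension. It is due to \citet{M17}, and we use the version in \citet[Theorem 7.7.1]{T15}.

\begin{lem}\label{lem:bern}
Let $Z_1,\dots,Z_N$ be independent centered symmetric random matrices with $\|Z_i\|\le b$ and $\sum_i\E Z_i^2\preceq V$, where $V\ne0$. Then for $y\ge\|V\|^{1/2}+b/3$,
\[
P\Bigl(\lambda_{\max}\Bigl(\sum_iZ_i\Bigr)\ge y\Bigr)\le\frac{4\tr V}{\|V\|}\exp\Bigl(-\frac{y^2/2}{\|V\|+by/3}\Bigr).
\]
\end{lem}

In the following lemmas, $\xi:=(\xi_1,\dots,\xi_k)^t$. Thus $\E\xi\xi^t=\Id$, and $\E|\xi|^q\le\eta k^{q/2}$ by Jensen's inequality. Given $N$ independent copies $\xi^{(i)}$ of $\xi$, we put $\hS:=N^{-1}\sum_i\xi^{(i)}(\xi^{(i)})^t$. The next bound has no factor depending on $k$ in front of the exponential. This is needed to avoid a logarithmic loss in \eqref{rate}.

\begin{lem}\label{lem:gram}
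For all $k,N\ge1$, we have $P(\lambda_{\min}(\hS)<1/2)\le C\exp(-cN/k^\nu)$.
\end{lem}

\begin{proof}
Let $K:=(8\eta)^{2/(q-2)}k^\nu$, so that $\eta k^{q/2}K^{1-q/2}=1/8$. Put $x:=N/K$. By enlarging $C$, we may assume that $x$ exceeds a large numerical constant.

For $h\ge0$, let $H_h:=\one\{2^{-h-1}K<|\xi|^2\le2^{-h}K\}$ and $\Sigma_h:=\E(\xi\xi^tH_h)$. Let $\hS_h$ be the empirical version of $\Sigma_h$. For every $z>0$ we have $\E|\xi|^2\one\{|\xi|^2>z\}\le\eta k^{q/2}z^{1-q/2}$. Consequently,
\[
\sum_{h\ge0}\Sigma_h\succeq\tfrac78\Id,\qquad\Sigma_h\preceq\Id,\qquad\tr\Sigma_h\le2^{(h+1)q/2}.
\]

The matrix $\Sigma_h-\hS_h$ is a sum of $N$ independent centered matrices of norm at most $b_h:=2^{-h}/x$. The sum of their second moments is bounded by $b_h\Sigma_h\preceq V_h:=b_h(\Sigma_h+\Pi_0)$, where $\Pi_0$ is any orthogonal projection of rank one. We have $b_h\le\|V_h\|\le2b_h$ and $\tr V_h/\|V_h\|\le1+\tr\Sigma_h$.

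Take $y_h:=2^{-h/4}/20$, so that $\sum_hy_h\le3/8$. Since $x$ is large, Lemma \ref{lem:bern} applies for every $h$ and gives
\[
P\bigl(\lambda_{\max}(\Sigma_h-\hS_h)\ge y_h\bigr)\le4\bigl(1+2^{(h+1)q/2}\bigr)\exp(-2^{h/2}x/2400).
\]
As $2^{h/2}x\ge(2^{h/2}+x)/2$, these probabilities sum to at most $Ce^{-x/4800}$. Outside the union of these events, $\hS\succeq\sum_h\hS_h\succeq(7/8-3/8)\Id$.
\end{proof}

On $\Omega$, the definition \eqref{good} gives the following implications for the matrix $\hS$ of a block:
\begin{equation}\label{sand}
\hS\succeq\tfrac12\Id\quad\Longrightarrow\quad\text{the block is good}\quad\Longrightarrow\quad\hS\succeq\tfrac18\Id .
\end{equation}

\begin{lem}\label{lem:adm}
Let $A=|I|^{-1}\sum_{i\in I}F(Y_i,X_i)$ with $F\ge0$ integrable. Conditionally on a pilot sample in $\Omega$, we have for all $k\ge1$
\[
\E\bigl(A\,\one\{k\notin\cM\}\bigr)\le C\,\E(A)\exp\{-cn/(L_kk^\nu)\}.
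\]
\end{lem}

\begin{proof}
If $k>n$, or if $k$ is not feasible, then $n\le CL_kk\log(k+2)\le CL_kk^\nu$, and the bound is trivial. Let $k$ be feasible, and let $\pi$ be the probability that a given block is not good. By \eqref{sand}, Lemma \ref{lem:gram} and \eqref{comp}, $\pi\le C\exp\{-cn/(L_kk^\nu)\}$.

Fix $i\in I$. If $k\notin\cM$, then at least $t_k/4$ of the blocks that do not contain $i$ are not good. This event is independent of $(Y_i,X_i)$, and by Markov's inequality it has probability at most $4\pi$. Averaging over $i$ proves the lemma.
\end{proof}

The next lemma bounds the projected noise by a weighted sum of squares. The constant in this bound is numerical, which is why the penalty needs no moment bound.

\begin{lem}\label{lem:self}
Let $\alpha:=(r-2)/2$, and let $V$ be a random variable with
\[
\E V^2=1,\qquad\E V\xi=0,\qquad\E|V|^r\le\zeta,\qquad\max_{j\le k}\E|V|^r\xi_j^2\le\zeta .
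\]
Let $N\ge k\log(k+2)$, $\vartheta:=(N/k)^{1/2}$ and $g:=1+\min(\vartheta,|\xi|^2/k)$. For $N$ independent copies of $(V,\xi)$, put $\mathbf V:=(V_i)_{i\le N}$ and $Q:=N^{-1}\sum_ig_iV_i^2$. Let $\Pi$ be the orthogonal projection of $\R^N$ onto the span of the vectors $(\xi_j^{(i)})_{i\le N}$, $j\le k$.

There is a numerical constant $C_0$ such that, for all $k$ larger than a number depending only on $(q,r,\eta,\zeta)$,
\[
P\bigl(\hS\succeq\tfrac18\Id\ \text{ and }\ |\Pi\mathbf V|^2>300\,kQ\bigr)\le C_0\zeta k^{-\alpha}.
\]
\end{lem}

\begin{proof}
Call an event negligible if its probability is at most a numerical multiple of $\zeta k^{-\alpha}$. Put
\[
u:=|\xi|^2/k,\qquad\mu:=\E gV^2\ge1,\qquad V':=V\one\{V^2\le k\},\qquad V'':=V-V',
\]
and $H:=\one\{|\xi|^2>N\}\le ku/N$. From $\E|V|^r(1+u)\le2\zeta$ and $r\le4$ we get
\begin{equation}\label{trunc}
\E(V'')^2(1+u)\le2\zeta k^{-\alpha},\qquad\E(V')^4(1+u)\le2\zeta k^{1-\alpha}.
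\end{equation}
H\"older's inequality for the measure $u\,dP$, together with $\E u^{q/2}\le\eta$, gives
\[
\E V^2u\one\{u>\vartheta\}\le\zeta^{2/r}\bigl(\eta\vartheta^{1-q/2}\bigr)^{1-2/r}.
\]
Since $\vartheta^2\ge\log(k+2)$, this is at most $1$ for large $k$. Hence $\E V^2u\le\mu$.

\emph{Observations with large scores.} The sum $\sum_i(V_i'')^2H_i$ has mean at most $2\zeta k^{1-\alpha}$. The sum $\sum_i(V_i')^2H_i$ has mean at most $k\mu$ and variance at most $2\zeta k^{2-\alpha}$. By the inequalities of Markov and Chebyshev, outside a negligible event,
\begin{equation}\label{s1}
\sum_iV_i^2H_i\le3k\mu .
\end{equation}

\emph{The other observations.} Let $S:=N^{-1/2}\sum_iV_i(1-H_i)\xi^{(i)}$. Since $\E V\xi=0$, Bessel's inequality gives
\[
|\E S|^2=N|\E VH\xi|^2\le N\,\E V^2H\le k\mu .
\]
Write $S-\E S=S'+S''$, where $S'$ and $S''$ are the centered sums formed with $V'$ and $V''$. Then $\E|S''|^2\le2\zeta k^{1-\alpha}$ and $\E|S'|^2\le k\mu$. Put $\chi:=V'(1-H)\xi$. Separating the diagonal and off-diagonal terms of $|S'|^2$, which are uncorrelated, we obtain
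\[
\Var(|S'|^2)\le N^{-1}\E|\chi-\E\chi|^4+2\|\operatorname{Cov}\chi\|_F^2\le16N^{-1}\E|\chi|^4+2\|\E\chi\chi^t\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm. The definition of $H$ gives $\E|\chi|^4\le N\,\E(V')^4|\xi|^2$. Bessel's inequality, applied to each row, gives
\[
\|\E\chi\chi^t\|_F^2=\sum_{j,j'}\bigl\{\E(V')^2(1-H)\xi_j\xi_{j'}\bigr\}^2\le\E(V')^4|\xi|^2 .
\]
Thus $\Var(|S'|^2)\le36\zeta k^{2-\alpha}$ by \eqref{trunc}. Outside a negligible event we have $|S''|^2\le k\mu$ and $|S'|^2\le2k\mu$, and then
\begin{equation}\label{s2}
|S|^2\le(2+\sqrt2)^2k\mu\le12k\mu .
\end{equation}

\emph{A lower bound for $Q$.} We have $Q\ge N^{-1}\sum_ig_i(V_i')^2$. For large $k$, the right-hand side has mean at least $\mu-2\zeta k^{-\alpha}\ge3\mu/4$. As $g\le\min(2\vartheta,1+u)$, its variance is at most $4\vartheta\zeta k^{1-\alpha}/N\le4\zeta k^{-\alpha}$. Hence $Q\ge\mu/2$ outside a negligible event.

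If $\hS\succeq\Id/8$, the projection of the vector $(V_i(1-H_i))_i$ has squared norm $S^t\hS^{-1}S\le8|S|^2$. Together with \eqref{s1} and \eqref{s2}, this gives, outside a negligible event,
\[
|\Pi\mathbf V|^2\le(\sqrt3+\sqrt{96})^2k\mu\le150\,k\mu\le300\,kQ.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:key}
Let $U_k$, $k\ge1$, be functions of one observation such that, for all $j\le k$,
\[
\E U_k\xi_j=0,\qquad\max\{\E U_k^2,\E U_k^2\xi_j^2\}\le\tau^2,\qquad\max\{\E|U_k|^r,\E|U_k|^r\xi_j^2\}\le\zeta(\E U_k^2)^{r/2}.
\]
Conditionally on a pilot sample in $\Omega$, there are non-negative random variables $T_k$ and $Z$ with
\[
\E T_k\le C\tau^2\delta_k/n,\qquad\E Z\le C\tau^2(1+m_0\delta_{m_0})/n,
\]
where $m_0$ depends only on $(q,r,\eta,\zeta)$, and with the following property. For all $k\in\cM\setminus\{0\}$ and $f\in\cS_k$, writing $R:=Y-U_k-\langle f,X\rangle$,
\begin{align}
4\|\hb_k-f\|_\omega^2&\le\pen(k)+C\Delta_k\|R\|_n^2+Z,\label{key1}\\
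\pen(k)&\le T_k+C\Delta_k\|R\|_n^2 .\label{key2}
\end{align}
\end{lem}

\begin{proof}
Choose $m_0$ so large that, for $k\ge m_0$, Lemma \ref{lem:self} applies and
\[
\log(k+2)\ge2400^2,\qquad2^{16}C_0\zeta k^{-\alpha}\le(k+2)^{-\alpha/2}.
\]
Put $T_k:=0$ unless $k$ is feasible. Fix a feasible $k$, and write $t,N,\vartheta$ for $t_k,N_k,\vartheta_k$.

\emph{One block.} Let $\mathbf U_l,\mathbf R_l\in\R^N$ collect the values of $U_k$ and $R$ on block $l$. Define $\Pi_l$ and $Q_l$ on this block as in Lemma \ref{lem:self}, with $U_k$ in place of $V$. Put
\[
W_l:=kQ_l+\frac8N\Bigl|\sum_{i\in I_{k,l}}U_{k,i}\,\xi^{(i)}\Bigr|^2,\qquad\text{so that}\quad\E W_l\le10k\tau^2 .
\]
Suppose that the block is good. By \eqref{sand}, $kQ_l+|\Pi_l\mathbf U_l|^2\le W_l$. The vector $(\langle\hb_{k,l}-f,X_i\rangle)_{i\in I_{k,l}}$ equals $\Pi_l(\mathbf U_l+\mathbf R_l)$. Hence \eqref{good} implies
\begin{equation}\label{b1}
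\|\hb_{k,l}-f\|_\omega^2\le\frac{8\hD_k}N\bigl(|\Pi_l\mathbf U_l|^2+|\mathbf R_l|^2\bigr).
\end{equation}

The vector of residuals differs from $\mathbf U_l$ by $(\Id-\Pi_l)\mathbf R_l-\Pi_l\mathbf U_l$, whose squared norm is at most $|\Pi_l\mathbf U_l|^2+|\mathbf R_l|^2$. The weights in $Q_l$ and $\hQ_{k,l}$ agree up to a factor $2$ on $\Omega$, and both are at most $2\vartheta$. Since $k/N=\vartheta^{-2}$, it follows that
\begin{align}
kQ_l&\le4k\hQ_{k,l}+(4/\vartheta)\bigl(|\Pi_l\mathbf U_l|^2+|\mathbf R_l|^2\bigr),\label{b2}\\
k\hQ_{k,l}&\le4kQ_l+(4/\vartheta)\bigl(|\Pi_l\mathbf U_l|^2+|\mathbf R_l|^2\bigr)\le4W_l+4|\mathbf R_l|^2 .\label{b3}
\end{align}
Define $T_k:=C_1\Delta_kn^{-1}\sum_{l\le t}W_l$, with a large numerical constant $C_1$. Then \eqref{b3} and \eqref{comp} give \eqref{key2} and the bound on $\E T_k$.

Call a block \emph{faulty} if it is good and $|\Pi_l\mathbf U_l|^2>300kQ_l$. Let $k\ge m_0$. By Lemma \ref{lem:self}, applied to $U_k/(\E U_k^2)^{1/2}$, each block is faulty with probability at most $C_0\zeta k^{-\alpha}$. If $U_k=0$, no block is faulty. On a good block that is not faulty, \eqref{b2} and $\vartheta\ge2400$ yield
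\[
|\Pi_l\mathbf U_l|^2\le2400k\hQ_{k,l}+|\mathbf R_l|^2 .
\]
On such a block, \eqref{b1} becomes
\begin{equation}\label{b4}
\|\hb_{k,l}-f\|_\omega^2\le\frac{8\hD_k}N\bigl(2400k\hQ_{k,l}+2|\mathbf R_l|^2\bigr).
\end{equation}

\emph{The median.} Let $k\in\cM$. Suppose that $z_l\ge0$ are numbers such that $\|\hb_{k,l}-f\|_\omega^2\le z_l$ for all but at most $t/8$ indices $l\in G_k$. We claim that
\begin{equation}\label{med}
\|\hb_k-f\|_\omega^2\le\frac{72}t\sum_{l\in G_k}z_l .
\end{equation}
Indeed, fewer than $t/8$ of the $z_l$ exceed $y^2:=(8/t)\sum_{l\in G_k}z_l$. As $|G_k|\ge t/2$, more than half of the $\hb_{k,l}$ lie within distance $y$ of $f$. The ball that defines $\hb_k$ thus has radius at most $2y$ and contains one of these points. So $\|\hb_k-f\|_\omega\le3y$, which is \eqref{med}.

For $k\ge m_0$, let $F_k$ be the event that more than $t/8$ blocks are faulty. For $k<m_0$, let $F_k$ be the whole space. Outside $F_k$ we apply \eqref{med} to \eqref{b4}. Since $4\cdot72\cdot8\cdot2400\le10^7$, we get
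\[
4\|\hb_k-f\|_\omega^2\le\pen(k)+C\Delta_k\|R\|_n^2 .
\]
On $F_k$ we apply \eqref{med} to \eqref{b1} and get $4\|\hb_k-f\|_\omega^2\le T_k+C\Delta_k\|R\|_n^2$. Hence \eqref{key1} holds with
\[
Z:=\sum_{k\text{ feasible}}T_k\one_{F_k}.
\]

\emph{The mean of $Z$.} Let $k\ge m_0$ and fix $l$. On $F_k$, at least $t/16$ blocks other than $l$ are faulty. This event is independent of $W_l$. As the blocks are independent, its probability is at most
\[
2^t(C_0\zeta k^{-\alpha})^{t/16}\le(k+2)^{-\alpha t/32}\le(k+2)^{-5\widehat L_k}=\widehat D_k^{-5}\le32D_k^{-5}.
\]
Since $\delta_k\le D_k^3$ and $D_k\ge k+2$, we obtain $\E T_k\one_{F_k}\le C\tau^2n^{-1}(k+2)^{-2}$, which is summable in $k$. The terms with $k<m_0$ contribute at most $C\tau^2m_0\delta_{m_0}/n$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rates}}
In this proof the constants may also depend on $p,a,s,\rho$ and on the constants in the condition on $\lambda$. In part (ii) they may depend on $\sigma$ as well. In all the cases considered, $\Delta_j\asymp\omega_j/\lambda_j$, and hence $\bo\asymp\omega$. The law in Theorem \ref{th:low} belongs to $\mathcal P_q$ because $\eta\ge3$.

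\paragraph{Case [P-P].}
We have $L_m\asymp1$, $\delta_m\asymp m^{2a+2s+1}$ and $M_n+1\asymp n^{1-2/q}$. For $\beta\in\cF$, the second term of \eqref{oracle} is at most
\[
C\sup_{j\ge1}j^{-2(p-s)}e^{-cM_n/j}\le C(M_n+1)^{-2(p-s)}\le C\psi_n .
\]
If $\sigma=0$, the infimum in \eqref{oracle} is zero. If $0<\sigma^2\le n$, take $m=\lceil(n/\sigma^2)^{1/(2p+2a+1)}\rceil$. The infimum is then at most
\[
C\{m^{-2(p-s)}+\sigma^2m^{2a+2s+1}/n\}\le C\psi_n .
\]
Also $\varrho_n\le C\psi_n$, since $2(p-s)<2p+2a+1$. This proves the upper bound.

For the same $m$ we have $\sum_{j\le m}\gamma_j/\lambda_j\asymp n/\sigma^2$ and $\sum_{j\le m}\omega_j/\lambda_j\asymp m^{2a+2s+1}$. So \eqref{low1} gives the first term of $\psi_n$ as a lower bound, up to a constant. The bound \eqref{low2} gives the second.

\paragraph{Case [E-P].}
The sequences $\delta_m$ and $M_n$ are as before. For any $m$, the second term of \eqref{oracle} is at most $C\|\beta-\beta_m\|_\omega^2+Ce^{-cM_n/m}$. Take $m=\lceil(2\log n)^{1/(2p)}\rceil$. Both of these terms are then $O(1/n)$, and $\delta_m/n$ has the order of the classical rate.

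For the lower bound, use \eqref{low1} with $m=\lfloor(\frac12\log n)^{1/(2p)}\rfloor$, for which $\sum_{j\le m}\gamma_j/\lambda_j\le Cn$.

\paragraph{Case [P-E].}
Now $L_m\le Cm^{2a}$, so $M_n\ge cn^{1/(\nu+2a)}$ for large $n$. The second term of \eqref{oracle} is thus polynomially small. Take $m=\lfloor(\frac12\log n)^{1/(2a)}\rfloor$. Then $\delta_m/n=O(n^{-1/4})$, and the bias term is $O((\log n)^{-(p-s)/a})$.

For the lower bound, take $m=\lceil(\log n)^{1/(2a)}\rceil$. Then $\sum_{j\le m}\gamma_j/\lambda_j\ge cn$, so the right-hand side of \eqref{low1} is at least
\[
c\,\frac{\sum_{j\le m}\omega_j/\lambda_j}{\sum_{j\le m}\gamma_j/\lambda_j}\ge c\,\frac{\omega_m}{\gamma_m}.
\]
This has the order of the classical rate.\hfill$\square$

\subsection{Proof of Proposition \ref{pr:gen}}
We have $\|\beta\|^2\le\rho$ and $\|\beta\|_\omega^2\le\rho\le n$. The bounds \eqref{pilot} and \eqref{GL} and the lemmas above do not use Assumption \ref{ass:err}. We may therefore condition on a pilot sample in $\Omega$ as before.

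This time we treat the omitted coefficients as noise. Put $U_k:=Y-\langle\beta_k,X\rangle$. Then $\E U_k\xi_j=0$ for $j\le k$, and $\E U_k^2\ge\sigma^2$. Since $\sigma_Y\le v$, the inequalities of Minkowski and Cauchy--Schwarz give
\[
(\E|U_k|^q)^{1/q}\le\eta^{1/q}\Bigl(\sigma_Y+\sum_j\sqrt{\lambda_j}\,|[\beta]_j|\Bigr)\le2\eta^{1/q}v .
\]
As $q\ge r+2$, H\"older's inequality shows that Lemma \ref{lem:key} applies with $\tau^2=4\eta v^2$ and $\zeta=\eta(2v/\sigma)^r$. Let $m_1$ be the integer that the lemma provides.

Taking $f=\beta_k$ gives $R=0$. By \eqref{GL},
\[
\|\hb_{\whm}-\beta\|_\omega^2\le C\bigl(T_k+\|\beta-\beta_k\|_\omega^2+Z\bigr)\qquad\text{for all }k\in\cM .
\]
We use this at $k$ when $k\in\cM$, and at $0$ otherwise. With $\delta_0:=0$, we obtain for all $k\ge0$
\begin{equation}\label{g1}
\E\|\hb_{\whm}-\beta\|_\omega^2\le C\Bigl\{\rho\frac{\omega_{k+1}}{\gamma_{k+1}}+\frac{v^2\delta_k}n+\rho P(k\notin\cM)+\E Z\Bigr\}.
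\end{equation}

Given $m\ge1$, let $k$ be the largest integer in $\{1,\dots,m\}$ with $k^2L_k\le n$, and let $k=0$ if there is none. If $k=0$, then $P(k\notin\cM)=0$. If $k\ge1$, put $x:=n/(kL_k)\ge k$. Since $q>4$, we have $\nu<2$ and $n/(L_kk^\nu)\ge x^{2-\nu}$. Lemma \ref{lem:adm} and $\Delta_k\ge1/\lambda_1\ge1/\E\|X\|^2$ then give
\[
\rho P(k\notin\cM)\le C\rho/x\le Cv^2\delta_k/n\le Cv^2\delta_m/n .
\]

It remains to bound the first term of \eqref{g1}. If $k=m$, it is at most $\rho\omega_m/\gamma_m$. If $k<m$, then $(k+1)^2L_{k+1}>n$. Choose $j\le k+1$ with $\lambda_j\le\E\|X\|^2/(k+1)$. Then
\[
\rho\frac{\omega_{k+1}}{\gamma_{k+1}}\le\rho\,\omega_j\le\frac{v^2\Delta_{k+1}}{k+1}\le\frac{v^2\delta_{k+1}}n\le\frac{v^2\delta_m}n .
\]
Together with \eqref{g1} and \eqref{pilot}, this proves \eqref{gen}.\hfill$\square$

\subsection{Proof of Proposition \ref{pr:strict}}
We first improve Lemma \ref{lem:gram}. Let $k$ be odd. A shift of $X$ by $h$ maps $\xi$ to $O_h\xi$, where the orthogonal matrix $O_h$ fixes $\xi_1$ and rotates the pair $(\xi_{2j},\xi_{2j+1})$ by the angle $2\pi jh$.

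For $K>0$, put $\Sigma':=\E\xi\xi^t\one\{|\xi|^2\le Kk\}$. Strict stationarity gives $\Sigma'=O_h\Sigma'O_h^t$ for all $h$. Integrating over $h\in[0,1]$ removes the entries that link different frequencies, and it turns each symmetric $2\times2$ diagonal block into a multiple of the identity. Hence $\Sigma'$ is diagonal. By the inequalities of H\"older and Markov, its diagonal entries are at least $1-\eta^{2/q}K^{-(1-2/q)}$. We choose $K=K(q,\eta)$ so that $\Sigma'\succeq\frac34\Id$.

Apply Lemma \ref{lem:bern} to the difference between $\Sigma'$ and its empirical version, with $b=Kk/N$, $V=b\,\Id$ and $y=1/4$. When $b\le1/100$, this gives
\[
P(\lambda_{\min}(\hS)<1/2)\le Ck\,e^{-cN/k}.
\]
For larger $b$ the bound is trivial. For even $k$ it follows from the bound for $k+1$, by passing to a principal submatrix.

With this bound, the proof of Lemma \ref{lem:adm} yields
\[
\E\bigl(A\,\one\{k\notin\cM\}\bigr)\le C\,\E(A)\,k\,e^{-cn/(kL_k)}.
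\]
If $k>n$ or $k$ is not feasible, this is again trivial for small enough $c$, because then $n/(kL_k)\le C\log(k+2)$.

Now use \eqref{path} at $m$ when $m\in\cM$, and at $0$ otherwise. Taking expectations and using \eqref{EA} and \eqref{pilot} proves the stated inequality. In case [P-P], the choice $m=\lceil n^{1/(2p+2a+1)}\rceil$ gives the classical rate.\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Brunel and Roche(2015)]{BR15}
E.~Brunel and A.~Roche. Penalized contrast estimation in functional linear models with circular data. \emph{Statistics}, 49:1298--1321, 2015.

\bibitem[Cai and Yuan(2012)]{CY12}
T.~T. Cai and M.~Yuan. Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.}, 107:1201--1216, 2012.

\bibitem[Cardot and Johannes(2010)]{CaJ10}
H.~Cardot and J.~Johannes. Thresholding projection estimators in functional linear models. \emph{J. Multivariate Anal.}, 101:395--408, 2010.

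\bibitem[Comte and Johannes(2010)]{CJ10}
F.~Comte and J.~Johannes. Adaptive estimation in circular functional linear models. \emph{Math. Methods Statist.}, 19:42--63, 2010. Statement numbers refer to arXiv:0908.3392.

\bibitem[Comte and Johannes(2012)]{CJ12}
F.~Comte and J.~Johannes. Adaptive functional linear regression. \emph{Ann. Statist.}, 40:2765--2797, 2012.

\bibitem[Goldenshluger and Lepski(2011)]{GL11}
A.~Goldenshluger and O.~Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.}, 39:1608--1632, 2011.

\bibitem[Hall and Horowitz(2007)]{HH07}
P.~Hall and J.~L. Horowitz. Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.}, 35:70--91, 2007.

\bibitem[Han and Wellner(2019)]{HW19}
Q.~Han and J.~A. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.}, 47:2286--2319, 2019.

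\bibitem[Hansen(2015)]{H15}
B.~E. Hansen. A unified asymptotic distribution theory for parametric and non-parametric least squares. Working paper, University of Wisconsin, 2015.

\bibitem[Hsu and Sabato(2016)]{HS16}
D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.}, 17(18):1--40, 2016.

\bibitem[Johannes(2009)]{J09}
J.~Johannes. Nonparametric estimation in functional linear models with second order stationary regressors. arXiv:0901.4266, 2009.

\bibitem[Koltchinskii and Mendelson(2015)]{KM15}
V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015(23):12991--13008, 2015.

\bibitem[Lecu\'e and Mendelson(2017)]{LM17}
G.~Lecu\'e and S.~Mendelson. Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.}, 19:881--904, 2017.

\bibitem[Minsker(2017)]{M17}
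S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.}, 127:111--119, 2017.

\bibitem[Nemirovsky and Yudin(1983)]{NY83}
A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, New York, 1983.

\bibitem[Oliveira(2016)]{O16}
R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166:1175--1194, 2016.

\bibitem[Ramsay and Silverman(2005)]{RS05}
J.~O. Ramsay and B.~W. Silverman. \emph{Functional Data Analysis}. Springer, New York, second edition, 2005.

\bibitem[Sphabmixay(2026)]{S26}
S.~Sphabmixay. Optimal estimation for functional linear regression with noisy discretized data. arXiv:2609.08671, 2026.

\bibitem[Srivastava and Vershynin(2013)]{SV13}
N.~Srivastava and R.~Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.}, 41:3081--3111, 2013.

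\bibitem[Tropp(2015)]{T15}
J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8:1--230, 2015.

\bibitem[von Bahr and Esseen(1965)]{BE65}
B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303, 1965.

\bibitem[White(1980)]{W80}
H.~White. A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica}, 48:817--838, 1980.

\bibitem[Yan and Yao(2026)]{YY26}
S.~Yan and F.~Yao. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468, 2026.

\end{thebibliography}
\end{document}
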